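# FINE TUNING VERSUS COIN TOSSING: THE WORST-CASE VALUE OF LINE SEARCHES IN FIRST ORDER METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what line searches and other adaptive choices of coefficients contribute to the worst-case error of a first order method. The number of iterations and the constants of the problem class are fixed, and the dimension is unrestricted. We assume that the class is closed under weighted direct sums, as the smooth convex functions are, and that the coefficients satisfy a compactness condition. Then coefficients drawn at random before the run attain, in expectation, the same worst-case error as coefficients chosen with complete knowledge of the function. Continuous tuning is no better than one fixed schedule, and tuning with $b$ yes/no tests is no better than a random choice among $2^b$ schedules. On the standard smooth classes, every algorithm that makes bounded queries and tolerates small oracle errors is matched by a random fixed-step method that uses no function values. Combined with two recent theorems, our results show that the silver rate is optimal among all continuous step length rules for steepest descent, and that random step lengths beat it.

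## 1. Introduction.

Consider the problem

$$\text{minimize } f(x),\qquad x\in\mathbb R^n,$$

where $f$ is convex, its gradient has Lipschitz constant $L$, and some minimizer lies within distance $R$ of the starting point. We write $\mathcal F$ for the class of these problems in all dimensions, and measure the error by $f(x)-f^*$.

A first order method combines gradients with scalar coefficients. These may be fixed beforehand, as in Nesterov's optimal method [16], or tuned to the function during the run. Gonzaga and Karas [10] wrote Nesterov's method as a prototype with three free numbers per iteration, and computed them from two line searches and a quadratic equation. They paid in function evaluations, removed the need to know $L$, and kept the order of the worst-case bound.

We ask how much tuning of this kind can improve a worst-case bound when the constants are known. For Nesterov's method on $\mathcal F$ the order cannot improve, because it meets the lower bound of Nemirovski and Yudin [15]. For other prototypes or other classes, there is often no matching lower bound.

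Steepest descent shows that the question is delicate. Put $\sigma=\log_2(1+\sqrt2)\approx1.2716$. The silver schedule of Altschuler and Parrilo [2] has error $O(LR^2N^{-\sigma})$ after $N$ steps. Following work that includes [14], Jeong and Hong [13] proved that no fixed schedule of real steps has a better order. Such lower bounds build the function after seeing the whole schedule, and adaptive rules are left open in [20]. In fact, one adaptive rule is now known to reach the exponent $51/40>\sigma$ [1].

Our answer consists of four exact equalities. They hold for classes closed under weighted direct sums, with a compactness condition on the parameters. In each row, the two kinds of method have the same optimal worst-case error. The error of a random schedule is taken in expectation.

| Tuned parameters | Parameters drawn before the run | Theorem |
|---|---|---|
| a continuous rule | one fixed schedule | 3.1 |
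| the best of $K$ continuous rules | a random choice among $K$ schedules | 3.1 |
| any on-line rule, with finitely many options per step | a random schedule, against a resisting oracle | 3.3 |
| any rule, with complete knowledge of the problem | a random schedule, against a fixed problem | 2.4 |

Theorem 4.1 extends the last row to algorithms of any form that make bounded queries and tolerate small oracle errors. For smooth convex, quasar-convex and Polyak–Łojasiewicz problems, it shows that random fixed-step methods are minimax optimal among these algorithms. Theorem 5.2 gives the consequences for steepest descent.

The closest earlier work is that of Drori and Taylor [7]. From a semidefinite certificate for an exact subspace search, they build a fixed-step method with the same certified bound. Our theorems need no certificate, cover every search, and preserve the form of the prototype. Line searches have also been replaced by randomness in particular cases. For quasar-convex functions, compare Hinder, Sidford and Sohoni [12] with Wang and Wibisono [21]. Random steps for separable convex functions are studied in [3]. For normal linear systems, the worst-case equality of tuned and fixed polynomials is classical [11], and block diagonal copies of a matrix are used for the same comparison in [8].

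**Structure of the argument.** Place several problems side by side and weight their inner products. Even a perfectly tuned method must use the same scalars in every block. Its error is therefore the average error of one schedule over the blocks. Thus a finite mixture of problems is itself a problem. A separation argument then produces a random schedule, and a fixed point argument defeats continuous rules.

The abstract tools are classical. Theorem 2.4 is a minimax argument of the kind given by Fan [9] and Yao [23]. The fixed point argument for one continuous decision rule is known in game theory [4, Chapter 8], and counting tests follows Smale [17]. Theorem 3.3 is related to the comparison of adversaries in [5]. The random embedding in Section 4 is a standard device [22], and the convexity of Gram data underlies performance estimation [18]. Our contribution is the resulting identification of tuned first order methods with untuned ones.

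**Structure of the paper.** Section 2 states the prototype, combines problems and treats arbitrary rules. Section 3 treats continuous rules, rules with tests and on-line rules. Section 4 removes the prototype. Section 5 returns to steepest descent.

## 2. Description of the methods.

A *problem* $P$ consists of a finite-dimensional Euclidean space $E$ and three continuous maps:

- an objective $f:E\to\mathbb R$;
- an oracle field $g:E\to E$, usually $g=\nabla f$;
- an error $e:E\to[0,\infty)$, usually $e=f-f^*$.

The starting point is the origin. We fix a nonempty class $\mathcal C$ of problems and a number $N\ge1$ of oracle calls.

### 2.1. The prototype.

Let $\Omega\subset\mathbb R^d$ be nonempty, and let $h_{kj}:\Omega\to\mathbb R$ be continuous for $0\le j<k\le N$.

**Algorithm 2.1.** *Prototype.*

> Data: a problem $P$ and a parameter $\omega\in\Omega$.
> $x^0=0$.
> FOR $k=1,\dots,N$: $\quad x^k=-\sum_{j<k}h_{kj}(\omega)\,g(x^j)$.
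> Return $x^N$.

We call $\omega$ a *schedule* and write $\operatorname{err}(P,\omega)=e(x^N)$. This is a continuous function of $\omega$. Here are three examples.

- Steepest descent has $\omega=(\nu_0,\dots,\nu_{N-1})$ and $h_{kj}=\nu_j$.
- The general fixed-step method takes the whole array $(h_{kj})$ as its parameter.
- The prototype of [10] has parameters $(\theta_k,\alpha_k,\nu_k)$, which we may take in $[0,1]\times[0,\bar\alpha]\times[0,\bar\nu]$ with $\bar\alpha<1$. Our $x^0,\dots,x^{N-1}$ are then its gradient points $y^k$.

**Choice of the parameters.** A *rule* is any map $r:\mathcal C\to\Omega$. It may use unlimited line searches, or even know the solution. Its *guarantee* is $\sup_P\operatorname{err}(P,r(P))$. The infimum of these guarantees is

$$v=\sup_{P\in\mathcal C}\ \inf_{\omega\in\Omega}\operatorname{err}(P,\omega). \tag{2.1}$$

A *random schedule* is a Borel probability measure $\pi$ on $\Omega$, which does not depend on the problem. Its guarantee is

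$$W(\pi)=\sup_{P\in\mathcal C}\int\operatorname{err}(P,\omega)\,d\pi(\omega).$$

### 2.2. Combining problems.

Let $P_1,\dots,P_m$ be problems, and let $p_1,\dots,p_m$ be positive weights with sum one. The *weighted sum* $\bigoplus p_iP_i$ is the problem on $E_1\times\dots\times E_m$ given by

$$\langle x,y\rangle=\sum_i p_i\langle x_i,y_i\rangle,\qquad g(x)=(g_1(x_1),\dots,g_m(x_m)),$$

$$f(x)=\sum_i p_if_i(x_i),\qquad e(x)=\sum_i p_ie_i(x_i).$$

Terms of weight zero are omitted. If $g_i=\nabla f_i$ for all $i$, then $g$ is the gradient of $f$ in this inner product.

The *standard classes* consist of the functions with an $L$-Lipschitz gradient and a minimizer $x^*$ with $\|x^*\|\le R$ that satisfy one of the following conditions, with fixed constants:

- (a) $f-\frac\mu2\|\cdot\|^2$ is convex, where $0\le\mu\le L$;
- (b) $\langle\nabla f(x),x-x^*\rangle\ge\gamma(f(x)-f^*)$ for all $x$, where $0<\gamma\le1$ (quasar-convexity);
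- (c) $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$, where $0<\mu\le L$ (the Polyak–Łojasiewicz inequality).

The oracle field is $\nabla f$, and the error is $f-f^*$ or $\|\nabla f\|^2$. The *inexact version* of such a class allows every continuous $g$ with $\|g-\nabla f\|\le\alpha\|\nabla f\|$, for a fixed $\alpha$.

**Fact 2.2.** *The standard classes and their inexact versions are closed under weighted sums.*

*Proof.* The point $(x_1^*,\dots,x_m^*)$ minimizes the sum, and $f^*=\sum p_if_i^*$. After squaring the norm inequalities, each defining condition is linear in function values and inner products. Multiply the condition for $P_i$ by $p_i$ and add. Both error measures add in the same way. □

**Lemma 2.3.** *For every schedule $\omega$,*

$$\operatorname{err}\Big(\bigoplus p_iP_i,\omega\Big)=\sum_i p_i\operatorname{err}(P_i,\omega). \tag{2.2}$$

*The same averaging identity holds for the numbers $f(x^j)$ and $\langle g(x^j),g(x^k)\rangle$.*

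*Proof.* By induction, block $i$ of $x^k$ is the $k$-th iterate of Algorithm 2.1 on $P_i$. The identities follow from the definitions. □

### 2.3. Analysis of arbitrary rules.

**Hypothesis (H).** The class $\mathcal C$ is closed under weighted sums. The set $\Omega$ is closed and convex. For some $P_0\in\mathcal C$, the function $\operatorname{err}(P_0,\cdot)$ has bounded sublevel sets.

The last condition is automatic when $\Omega$ is bounded. Lemma 5.1 verif it for steepest descent with unrestricted steps.

**Theorem 2.4.** *Under (H),*

$$\min_\pi\ \sup_{P\in\mathcal C}\int\operatorname{err}(P,\omega)\,d\pi(\omega)\;=\;\sup_{P\in\mathcal C}\ \inf_{\omega\in\Omega}\operatorname{err}(P,\omega).$$

*In particular, a single random schedule has a guarantee at least as good as that of every rule.*

*Proof.* Clearly $W(\pi)\ge v$ for every $\pi$, so we may assume that $v<\infty$. For $t>v$, let

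$$\mathcal M(P,t)=\Big\{\pi:\ \int\operatorname{err}(P,\omega)\,d\pi(\omega)\le t\Big\}.$$

These sets are weakly closed, because the integrands are continuous and nonnegative. By (H) and Markov's inequality, $\mathcal M(P_0,v+1)$ is tight. Prokhorov's theorem shows that it is compact. It therefore suffices to prove that finitely many sets $\mathcal M(P,t)$ always intersect: a measure belonging to all of them has guarantee at most $v$.

Fix $P_1,\dots,P_m\in\mathcal C$ and $t>v$, and put

$$S=\operatorname{conv}\{(\operatorname{err}(P_1,\omega),\dots,\operatorname{err}(P_m,\omega)):\omega\in\Omega\}.$$

Suppose that every $y\in S$ has $\max_i y_i\ge t$. Lemma A.1, applied to $-S$, gives a probability vector $p$ with $p^Ty\ge t$ on $S$. By (2.2), the problem $\bigoplus p_iP_i\in\mathcal C$ has error at least $t$ for every schedule. This contradicts (2.1).

Hence some point of $S$ has all its coordinates below $t$. Writing it as a convex combination gives a finitely supported measure in $\bigcap_i\mathcal M(P_i,t)$. □

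**Remark.** The theorem also shows that lower bounds based on one hard function lose nothing. If no random schedule guarantees $\varepsilon$, then there is a single problem on which every schedule has error greater than $\varepsilon$.

## 3. More on the choice of the parameters.

We now restrict the rule. Each restriction corresponds exactly to a restriction on the use of randomness.

### 3.1. Continuous rules and tests.

Assume (H). Call a rule $r$ *continuous* if, for every finite list $P_1,\dots,P_m\in\mathcal C$, the map

$$p\longmapsto r\Big(\bigoplus_{i=0}^m p_iP_i\Big)$$

is continuous on the positive probability vectors. Only the weights vary, and $P_0$ is always present. Its presence will let us include formulas whose denominators vanish on degenerate problems.

Let $s_K$ be the infimum of $W(\pi)$ over measures supported on at most $K$ schedules. In particular, $s_1$ is the optimal guarantee of a fixed schedule.

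**Theorem 3.1.** *Under (H), for every $K\ge1$,*

$$\inf_{r_1,\dots,r_K\ \mathrm{continuous}}\ \ \sup_{P\in\mathcal C}\ \ \min_{1\le l\le K}\operatorname{err}(P,r_l(P))\;=\;s_K. \tag{3.1}$$

*In particular, no continuous rule has a guarantee below $s_1$.*

*Proof.* Constant rules are continuous, and a minimum is at most an average. Hence the left side is at most $s_K$.

For the converse, assume $s_K>0$. Fix continuous rules $r_1,\dots,r_K$ and numbers $0\le t<t'<s_K$. We construct a problem on which all $K$ rules have error greater than $t$.

Choose $\delta\in(0,1/2)$ with $(1-2\delta)t'>t$. By (H), there is a nonempty compact convex set $B\subset\Omega$ such that

$$\delta\operatorname{err}(P_0,\omega)>t\qquad\text{for all }\omega\in\Omega\setminus B. \tag{3.2}$$

*Step 1: one problem defeats any $K$ given schedules.* Let $\mathbf w=(\omega^1,\dots,\omega^K)\in B^K$. By (2.2), the set

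$$\{(\operatorname{err}(P,\omega^1),\dots,\operatorname{err}(P,\omega^K)):P\in\mathcal C\}$$

is convex. If each of its points had a coordinate at most $t'$, Lemma A.1 would give a measure on these schedules with guarantee at most $t'<s_K$. So some $P$ satisfies $\min_l\operatorname{err}(P,\omega^l)>t'$.

*Step 2: this problem can be chosen continuously.* The last inequality persists in a neighborhood of $\mathbf w$. By compactness, there are $P_1,\dots,P_m$ such that the continuous functions

$$\psi_i(\mathbf w)=\max\Big\{0,\ \min_l\operatorname{err}(P_i,\omega^l)-t'\Big\}$$

have a positive sum everywhere on $B^K$. Define

$$p_0(\mathbf w)=\delta,\qquad p_i(\mathbf w)=\frac\delta m+(1-2\delta)\frac{\psi_i(\mathbf w)}{\sum_j\psi_j(\mathbf w)}\quad(1\le i\le m),$$

and let $Q(\mathbf w)=\bigoplus_{i=0}^m p_i(\mathbf w)P_i$. The weights are positive, continuous, and sum to one. Since errors are nonnegative, (2.2) gives

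$$\operatorname{err}(Q(\mathbf w),\omega^l)\ge(1-2\delta)t'>t,\qquad l=1,\dots,K. \tag{3.3}$$

*Step 3: a fixed point.* Let $\Pi_B$ denote the projection onto $B$. The map

$$\mathbf w\longmapsto\big(\Pi_B\,r_1(Q(\mathbf w)),\dots,\Pi_B\,r_K(Q(\mathbf w))\big)$$

is continuous from $B^K$ into itself. By Brouwer's theorem it has a fixed point $\mathbf w$. Put $Q=Q(\mathbf w)$.

If $r_l(Q)\in B$, then $r_l(Q)=\omega^l$, and (3.3) applies. If $r_l(Q)\notin B$, then (2.2) and (3.2) apply. In both cases $\operatorname{err}(Q,r_l(Q))>t$. Letting $t$ increase to $s_K$ completes the proof. □

Practical line searches contain tests, such as Armijo's. To count them, consider a finite program that computes a schedule using the following operations:

- linear combinations and inner products of stored vectors;
- evaluations of $f$ and $g$ at stored vectors;
- everywhere defined continuous functions of stored scalars.

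Initially only the origin is stored. The result is projected onto $\Omega$. The program may also branch on arbitrary yes/no questions about the problem. Only the branchings are counted.

**Corollary 3.2.** *Under (H), a program that makes at most $b$ tests on each path has guarantee at least $s_{2^b}$, and*

$$s_{2^b}\ge2^{-b}s_1.$$

*Proof.* The program has at most $2^b$ paths. Executing one path, regardless of the true answers to the tests, defines a rule. On a weighted sum, every vector and scalar computed along this path depends continuously on the weights, by induction over the operations. Thus the rule is continuous. On each problem the program agrees with one of these rules, so Theorem 3.1 gives the first claim.

A measure on $K$ schedules has an atom of mass at least $1/K$. Since errors are nonnegative, $s_K\ge s_1/K$. □

### 3.2. On-line rules.

We next allow arbitrary discontinuities, but let the rule use only what the run has revealed. In this subsection $\Omega=\Omega_1\times\dots\times\Omega_N$ is finite, and $h_{kj}(\omega)$ depends only on $\omega_1,\dots,\omega_k$. Steps restricted to machine numbers are an example.

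The *record* $D_k(P,\omega)$ lists the numbers $f(x^j)$ and $\langle g(x^i),g(x^j)\rangle$ for $i,j\le k$. An *on-line rule* chooses $\omega_{k+1}$ as an arbitrary function of the *position* $(\omega_1,\dots,\omega_k,D_k)$.

A *resisting oracle* is a family $(P_\omega)_{\omega\in\Omega}$ in $\mathcal C$ such that $D_k(P_\omega,\omega)$ depends only on $\omega_1,\dots,\omega_k$, for $0\le k<N$. It builds the problem during the run, without knowing the future parameters.

**Theorem 3.3.** *Let $\Omega$ be as above, and let $\mathcal C$ be closed under weighted sums. The infimum of the guarantees of on-line rules equals*

$$\min_\pi\ \sup_{(P_\omega)}\ \sum_{\omega\in\Omega}\pi_\omega\operatorname{err}(P_\omega,\omega), \tag{3.4}$$

*where the supremum is over resisting oracles.*

*Proof.* Let $u$ be the infimum in the statement, and put

$$w=\sup_{(P_\omega)}\ \min_\omega\operatorname{err}(P_\omega,\omega).$$

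Records average under weighted sums, by Lemma 2.3. Hence a weighted sum of resisting oracles is a resisting oracle, and the vectors $(\operatorname{err}(P_\omega,\omega))_{\omega\in\Omega}$ form a convex set. Lemma A.1 shows that (3.4) is at most $w$. The reverse inequality is immediate. It remains to show that $u=w$.

Run an on-line rule against a resisting oracle. This determines a schedule $\omega$, one component at a time. On the fixed problem $P_\omega$, the rule sees the same records and makes the same choices. Thus $u\ge w$.

Now let $t<u$. Consider only positions produced by some problem. Call a position *safe* if some on-line continuation has error at most $t$ on every problem producing it. There is an unsafe initial position, since otherwise $u\le t$.

At an unsafe position of stage $k<N-1$, every choice of $\omega_{k+1}$ admits an unsafe successor. Otherwise that choice, followed by the safe continuations, would make the position safe. At an unsafe position of stage $N-1$, every choice of $\omega_N$ has error greater than $t$ on some problem producing the position.

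Selecting these successors and problems throughout the finite tree defines a resisting oracle with all errors greater than $t$. Hence $w\ge u$. □

## 4. Algorithms outside the prototype.

A general algorithm may use random directions, coordinatewise scalings, or points outside the span of the gradients. To include these, we need two further properties of the class.

**Hypothesis (E).**

(E1) There is $\lambda\ge0$ such that, for every $P\in\mathcal C$ and every linear isometry $U:E\to\mathbb R^n$, the class contains a problem $P^U$ on $\mathbb R^n$ with

$$f^U(z)=f(U^*z)+\tfrac\lambda2\|z-UU^*z\|^2,$$

$$g^U(z)=Ug(U^*z)+\lambda(z-UU^*z),\qquad e^U(z)\ge e(U^*z).$$

(E2) For each $\rho>0$, the number $\Gamma(\rho)=\sup\{\|g(x)\|:P\in\mathcal C,\ \|x\|\le\rho\}$ is finite.

The standard classes and their inexact versions satisfy (E). Take $\lambda=\mu$ in cases (a) and (c), and $\lambda=0$ in case (b). The added quadratic satisfies each defining inequality and is minimized at the origin. Moreover, $\Gamma(\rho)\le(1+\alpha)L(\rho+R)$.

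We consider randomized algorithms, measurable in their inputs, with the following resources. They make at most $N$ calls to $g$ and at most $N'$ calls to $f$. All their queries and their output have norm at most $\rho$. Such an algorithm *guarantees $\varepsilon$ with tolerance $\delta>0$* if its expected error is at most $\varepsilon$ on every problem in $\mathcal C$, for every oracle whose answers are within $\delta$ of the true ones. The perturbations may depend on the earlier queries.

The numbers $N'$ and $\rho$ may be arbitrarily large, and $\delta$ arbitrarily small. They must not depend on the problem or on its dimension.

**Theorem 4.1.** *Let $\mathcal C$ be closed under weighted sums and satisfy (E). Suppose that an algorithm as above guarantees $\varepsilon$ with some positive tolerance. Then there is a compactly supported distribution of arrays $(h_{kj})$ for which Algorithm 2.1 has expected error at most $\varepsilon$ on every problem in $\mathcal C$. This method makes $N$ calls to $g$ and none to $f$.*

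*Proof.* Adding unused queries if necessary, assume that there are exactly $N$ calls to $g$. Put

$$\Gamma=\Gamma(\rho),\qquad M=\frac{2\rho}{\delta}\Big(1+\frac{2\Gamma}{\delta}\Big)^N,$$

and let $\Omega$ consist of all arrays with entries in $[-M,M]$. Hypothesis (H) holds. By Theorem 2.4, it suffices to prove that

$$a(P):=\min_{\omega\in\Omega}\operatorname{err}(P,\omega)\le\varepsilon\qquad\text{for every }P\in\mathcal C. \tag{4.1}$$

Fix $P$, and let $m=\dim E$. For $n>m$, choose a uniformly random isometry $U:E\to\mathbb R^n$.

*Step 1: a simulated oracle.* Maintain a subspace $V\subset E$, initially $\{0\}$. Associate with each query $z$, and with the output, the point $x=\Pi_VU^*z$. Here $\Pi_V$ is the orthogonal projection onto the current $V$.

Answer a call to $f$ with

$$f(x)+\tfrac\lambda2\|z-Ux\|^2.$$

At a call to $g$, first compute $x$. If $\operatorname{dist}(g(x),V)\ge\delta/2$, adjoin $g(x)$ to $V$. Then, using the updated $V$, answer

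$$U\Pi_Vg(x)+\lambda(z-Ux).$$

*Step 2: the simulation is a run of the prototype.* Let $x^0,\dots,x^{N-1}$ be the points associated with the calls to $g$, and let $x^N$ be associated with the output. Then $x^0=0$ and $\|x^k\|\le\rho$.

Each $x^k$ has the form $\sum_{i=1}^s c_iw_i$, where $w_1,\dots,w_s$ are the vectors adjoined earlier, in order. These are among the $g(x^j)$ with $j<k$. Projecting orthogonally to $w_1,\dots,w_{s-1}$ gives $|c_s|\le2\rho/\delta$, and therefore

$$\|x^k-c_sw_s\|\le\rho(1+2\Gamma/\delta).$$

Repeating the argument gives $|c_i|\le M$ for all $i$. Thus the $x^k$ are iterates of Algorithm 2.1 for some array in $\Omega$, and

$$e(x^N)\ge a(P). \tag{4.2}$$

*Step 3: the simulation is accurate with high probability.* Condition on the algorithm's random choices. The past answers, the next query and the next vector to be adjoined depend on $U$ only through its restriction to the current $V$. By induction, conditionally on the past and on this restriction, $U$ is a uniformly random isometry from $V^\perp$ into $(UV)^\perp$.

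For each query or output $z$, the residual $\xi=U^*z-x$ consequently satisfies

$$\mathbb E\|\xi\|^2\le\frac{m\rho^2}{n-m}.$$

Fix $\tau>0$, and let $A$ be the event that all residuals have norm at most $\tau$. Markov's inequality gives

$$\Pr(A)\ge1-\frac{(N+N'+1)m\rho^2}{(n-m)\tau^2}. \tag{4.3}$$

Let $\chi$ be a common modulus of continuity of $f$, $g$ and $e$ on the ball of radius $\rho$ in $E$. On $A$, each simulated answer to $g$ differs from $g^U(z)$ by at most

$$\delta/2+\chi(\tau)+\lambda\tau.$$

Since $\|z-Ux\|^2=\|z-UU^*z\|^2+\|\xi\|^2$, each simulated value differs from $f^U(z)$ by at most $\chi(\tau)+\lambda\tau^2/2$. For small $\tau$, both bounds are at most $\delta$.

*Step 4: conclusion.* Define an oracle for $P^U$ that gives the simulated answers as long as they are within $\delta$ of the truth, and exact answers afterwards. The algorithm's guarantee applies to this oracle for each $U$.

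On $A$, the actual and simulated runs coincide. By (E1) and (4.2), the output then has error at least $a(P)-\chi(\tau)$. Averaging over $U$ gives

$$\varepsilon\ge\Pr(A)\,\big(a(P)-\chi(\tau)\big).$$

Let $n\to\infty$ in (4.3), and then let $\tau\to0$. This proves (4.1). □

**Corollary 4.2.** *On each standard class, the infimum of the guarantees of the algorithms above, over all $N'$, $\rho$ and $\delta>0$, equals the infimum of the guarantees of random fixed-step methods with $N$ gradient calls and bounded coefficients.*

*Proof.* One inequality is Theorem 4.1. For the other, fix a bound on the coefficients and let $\delta\le1$. Since $\nabla f$ is $L$-Lipschitz and $\|\nabla f(0)\|\le LR$, induction on $k$ gives two estimates, uniform over the class. The perturbed iterates stay in a fixed ball, and they differ from the exact iterates by $O(\delta)$. Both error measures are uniformly Lipschitz on that ball. Thus the method has tolerance $\delta$, with its guarantee increased by $O(\delta)$. □

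**Remark.** The constants of the class must be fixed. Apply any random schedule to $f(x)=\frac L2(x-R)^2$ on $\mathbb R$, and let $L\to0$. For each schedule, $x^N\to0$. By Fatou's lemma, the expected error divided by $LR^2$ has lower limit at least $1/2$. Random schedules therefore cannot replace the search for an unknown $L$, which is one of the uses of line searches in [10].

## 5. Consequences for steepest descent.

We now take $\mathcal C=\mathcal F$ and

$$x^{k+1}=x^k-\nu_k\nabla f(x^k),\qquad \Omega=\mathbb R^N\ \text{ or }\ \Omega=[0,\infty)^N.$$

Choose distinct numbers $\lambda_0,\dots,\lambda_N\in(0,L]$, and put $\beta=R/\sqrt{N+1}$. Let $P_0$ be the problem with objective

$$f_0(x)=\frac12\sum_{i=0}^N\lambda_i(x_i-\beta)^2.$$

**Lemma 5.1.** *Hypothesis (H) holds with this $P_0$. For every schedule, the gradients of $f_0$ at $x^0,\dots,x^N$ are nonzero.*

*Proof.* Let $q_k(\lambda)=\prod_{j<k}(1-\nu_j\lambda)$. Then $x_i^k-\beta=-\beta q_k(\lambda_i)$. The nonzero polynomial $q_k$ has at most $N$ roots, so the gradient cannot vanish.

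A bound on $f_0(x^N)$ bounds $q_N$ at $N+1$ distinct points, and hence bounds its coefficients. The steps are the roots of the monic polynomial $z^Nq_N(1/z)$. They are therefore bounded too. □

The lemma shows that the following familiar rules are continuous in the sense of Section 3.1.

- *Polyak's step* $(f(x^k)-f^*)/\|\nabla f(x^k)\|^2$. Its denominator is positive on every sum containing $P_0$, and $f^*$ is linear in the weights.
- *Exact line search.* The block $P_0$ makes the objective strongly convex along the search line, locally uniformly in the weights. The minimizer is unique and varies continuously.
- *Both Barzilai–Borwein steps* [6], started with a fixed positive step. With $s=x^k-x^{k-1}$ and $y=\nabla f(x^k)-\nabla f(x^{k-1})$, the block $P_0$ ensures inductively that $\langle s,y\rangle>0$.

Continuous safeguards and continuous combinations of these formulas are also covered.

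We use three known results, in the following forms.

- **(A)** [2] There are an absolute constant $C$ and nonnegative fixed schedules with guarantee at most $CLR^2N^{-\sigma}$ on $\mathcal F$. Zero steps extend the silver schedules to every $N$.
- **(B)** [13] There is an absolute constant $c>0$ such that, for $N\ge2$, every fixed schedule in $\mathbb R^N$ has guarantee at least $cLR^2N^{-\sigma}$ on $\mathcal F$.
- **(C)** [1] There is a deterministic adaptive rule with nonnegative steps and rate exponent $51/40$. We need only this consequence: for every $q<51/40$ there is $C_q$ such that each $f\in\mathcal F$ admits $N$ nonnegative steps with error at most $C_qLR^2N^{-q}$.

Sections 2–4 do not depend on these results.

**Theorem 5.2.** *Consider $N\ge2$ steps of steepest descent on $\mathcal F$.*

*(i) Every continuous rule, with real and possibly unbounded steps, has guarantee at least $cLR^2N^{-\sigma}$. The optimal guarantee among continuous rules is $\Theta(LR^2N^{-\sigma})$.*

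*(ii) If a program as in Corollary 3.2 has guarantee at most $C'LR^2N^{-q}$ with $q>\sigma$, then on some path it makes at least*

$$(q-\sigma)\log_2N-\log_2(C'/c)$$

*tests.*

*(iii) For every $q<51/40$, there is a distribution of nonnegative steps $(\nu_0,\dots,\nu_{N-1})$, independent of the function and of the dimension, such that*

$$\mathbb E\big[f(x^N)-f^*\big]\le C_qLR^2N^{-q}\qquad\text{for every }f\in\mathcal F.$$

*Thus random schedules are better than all fixed schedules by a power of $N$.*

*Proof.* Lemma 5.1 gives (H), and (B) says that $s_1\ge cLR^2N^{-\sigma}$. Theorem 3.1 with $K=1$, together with (A), proves (i). Corollary 3.2 gives $C'N^{-q}\ge2^{-b}cN^{-\sigma}$, which proves (ii).

For $\Omega=[0,\infty)^N$, (C) says that $v\le C_qLR^2N^{-q}$. Theorem 2.4 gives the distribution in (iii). The last assertion follows by taking $\sigma<q<51/40$. □

We have not determined the best exponent for arbitrary step length rules, and the distribution in (iii) is given by an existence proof. Theorem 2.4 does show that two questions are the same: how fast steepest descent can be with the best conceivable line search, and how fast it can be with steps drawn before the function is known.

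## Appendix: a separation lemma.

**Lemma A.1.** *Let $S\subset\mathbb R^K$ be nonempty and convex, and let $t\in\mathbb R$. If $\min_l y_l\le t$ for every $y\in S$, then there is a probability vector $\pi$ with $\pi^Ty\le t$ for every $y\in S$.*

*Proof.* The set $S$ is disjoint from the open convex set $O=(t,\infty)^K$. Hence some $\pi\ne0$ satisfies $\sup_{y\in S}\pi^Ty\le\inf_{y\in O}\pi^Ty$. The infimum must be finite, which forces $\pi\ge0$. Normalize $\pi$ to have sum one. The infimum is then $t$. □
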